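# Box-Inequalities Close a Vanishing Part of the Gap on Random Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box inequalities of Jünger and Kaibel provided the first large class of facets of the quadratic assignment polytopes, and they solve many small instances without branching. We determine their asymptotic strength on symmetric Koopmans/Beckmann instances whose flows and distances are drawn independently from two fixed, bounded, non-constant distributions. As the size tends to infinity, the part of the gap between the equation bound and the optimum that is closed by all box inequalities together tends to zero in probability. This remains true if the rows and columns of the boxes carry arbitrary integer weights. In contrast, the ST-inequalities, whose symmetric members are the box inequalities, close a positive part of the gap for uniform data on $[0,1]$ or $\{0,\dots,99\}$, and a part arbitrarily near one for suitable other distributions. The fractional solutions are built from series-parallel graph matrices and verified with tools from free probability.

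## 1. Introduction

Random instances of the quadratic assignment problem are easy to estimate and hard to solve. In the symmetric Koopmans/Beckmann form, one is given flows $f_{ik}=f_{ki}$ between $n$ objects and distances $d_{jl}=d_{lj}$ between $n$ locations, and seeks a permutation $\pi$ minimizing
$$\sum_{i\ne k} f_{ik}\,d_{\pi(i)\pi(k)} .$$
For bounded, independent, identically distributed data, all permutations have asymptotically the same cost (Burkard and Fincke [9]). The difficulty lies in certifying a good lower bound.

The standard linear programming bound is due to Adams and Johnson [1]. Jünger and Kaibel [13] strengthened it by polyhedral methods. They introduced the *ST-inequalities* and showed that the symmetric ones, which can be used in a formulation with about half as many variables, are exactly the *box inequalities*. They also proved that many box inequalities define facets. In their experiments they measured which part of the gap between the symmetric equation bound and the optimum is closed. For many instances it is the whole gap. For the uniformly random instances `tai12a`, `tai15a`, `tai17a` and `tai20a` of Taillard [17], it is $1.000$, $0.411$, $0.281$ and $0.125$. These runs had time limits, used heuristic separation, and were restricted to a subclass of the inequalities. They therefore leave open how much exact separation of all box inequalities could achieve.

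Later work does not settle this question. Aurora and Mehta [3] found further facets. Aurora and Tiwary [4] showed that relaxations satisfying the box inequalities have extension complexity $2^{\Omega(n)}$, so limitations of small linear programs do not apply to them. The probabilistic analysis of Dyer, Frieze and McDiarmid [10] and the worst-case analysis of Makarychev, Manokaran and Sviridenko [15] concern linearizations without these cutting planes. We know of no earlier determination of the box bound on random instances.

In this paper we show that, for fixed bounded distributions, the box inequalities gain nothing to first order. With all of them added, and with integer weights allowed, the bound asymptotically equals the one obtained by sorting flows and distances in opposite orders. For uniform data on $[0,1]$ this is $2/3$ of the optimum. We also show that the restriction to symmetric inequalities can be responsible for almost the entire loss: for suitable distributions, the ST-inequalities close any prescribed part $1-\varepsilon$ of the gap.

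The proof uses several known ideas. Our fractional point is a variant of pseudo-calibration [6], built from graph matrices [2]. Sharp norm bounds and free independence for related graph matrices were obtained by Potechin and Xu [16], and Fock space methods for norm bounds are developed in [5]. The norm estimate for Wick words and its use in truncating a positive semigroup go back to Haagerup [11] and Bożejko [7]. The task specific to our problem is to combine this kind of positivity with exact nonnegativity, exact equations, and the integer rounding in the box inequalities. We prove the estimates in the form that we need.

Section 2 describes the relaxations and the random model. Section 3 states the main theorem and reduces it to the existence of a certain kernel. Section 4 studies the matrices from which this kernel is built, and Section 5 constructs it. The ST-inequalities are treated in Section 6, and Section 7 concludes.

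Throughout, "whp" means with probability tending to one, and $o(1)$ for random quantities refers to convergence in probability. We write $|u|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\gamma$ for the standard Gaussian measure in any dimension. We put $P=I-\frac1n\mathbf 1\mathbf 1^T$.

## 2. Relaxations and Random Instances

**The Equation Bounds.** As in [13], there is a variable $x_{ij}$ for each *node* $(i,j)\in[n]^2$. There is a variable $y_{[i,j,k,l]}$ for each *edge* $\{(i,j),(k,l)\}$ with $i\ne k$ and $j\ne l$. The polytope $\mathcal{EQP}_n$ consists of all $(x,y)\ge0$ such that $x$ is doubly stochastic and
$$\sum_{l\ne j}y_{[i,j,k,l]}=x_{ij}\quad(k\ne i),\qquad \sum_{k\ne i}y_{[i,j,k,l]}=x_{ij}\quad(l\ne j).$$
The objective function is $\sum_{i\ne k}\sum_{j\ne l}f_{ik}d_{jl}\,y_{[i,j,k,l]}$.

The objective depends only on the sums $z_{\langle i,j,k,l\rangle}=y_{[i,j,k,l]}+y_{[i,l,k,j]}$. The *symmetric equation bound* SEQB is its minimum over all $(x,z)\geq 0$ such that $x$ is doubly stochastic and
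$$\sum_{l\ne j}z_{\langle i,j,k,l\rangle}=x_{ij}+x_{kj},\qquad \sum_{k\ne i}z_{\langle i,j,k,l\rangle}=x_{ij}+x_{il}.$$

**The Inequalities.** For $c\in\mathbb Z^{n\times n}$ and $\beta\in\mathbb Z$ consider
$$s_{c,\beta}(x,y):=\sum_a\bigl(c_a^2-(2\beta-1)c_a\bigr)x_a+2\sum_{\{a,a'\}}c_ac_{a'}y_{\{a,a'\}}+\beta(\beta-1)\ \ge 0, \tag{1}$$
where the sums run over nodes and edges. At a permutation $\pi$ the left-hand side equals $(t-\beta)(t-\beta+1)$ with $t=\sum_ic_{i\pi(i)}$, so (1) is valid.

The ST-inequalities are those with $c\in\{0,\pm1\}^{n\times n}$. The box inequalities are those with $c=uv^T$ and $u,v\in\{0,\pm1\}^n$. We call (1) a *weighted box inequality* if $c=uv^T$ with $u,v\in\mathbb Z^n$.

Let BOX be the minimum of the objective over the points of $\mathcal{EQP}_n$ that satisfy all weighted box inequalities. Define STB in the same way with all ST-inequalities, and let OPT be the optimal value of the instance. Adding box inequalities to either equation system can never give a bound larger than BOX.

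**The Random Model.** Fix a flow distribution and a distance distribution, both with bounded support and neither a point mass. The $f_{ik}$ $(i<k)$ and $d_{jl}$ $(j<l)$ are drawn independently from them. By the quantile transformation we may write
$$f_{ik}=\varphi(A_{ik}),\qquad d_{jl}=\psi(B_{jl}).$$
Here $A$ and $B$ are independent symmetric matrices with zero diagonal and independent standard Gaussian entries above it. The function $\varphi$ is bounded and nondecreasing, and $\psi$ is bounded and nonincreasing. Put
$$\mu=\int\varphi\,d\gamma\int\psi\,d\gamma,\qquad \mu_-=\int\varphi\psi\,d\gamma .$$
Since $\varphi$ and $\psi$ are non-constant and oppositely monotone, $\mu_-<\mu$. The following facts are standard.

**Proposition 1.** *We have $\mathrm{OPT}=(\mu+o(1))n^2$ and $\mathrm{SEQB}\ge(\mu_--o(1))n^2$.*

*Proof.* The cost of a fixed permutation is a sum of $\binom n2$ bounded independent terms. Hoeffding's inequality and a union bound over the $n!$ permutations give the first claim.

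A feasible $z$, viewed as a matrix with rows $\{i,k\}$ and columns $\{j,l\}$, is doubly stochastic. By Birkhoff's theorem and the rearrangement inequality, $\mathrm{SEQB}\ge2\sum_r\varphi(a_r)\psi(b_r)$, where $(a_r)$ and $(b_r)$ list the entries of $A$ and $B$ above the diagonal in increasing order. The second claim follows from the convergence of empirical quantiles. ∎

## 3. The Box-Bound

**Theorem 1.** *For any two fixed, bounded, non-constant distributions, both $\mathrm{SEQB}/n^2$ and $\mathrm{BOX}/n^2$ converge to $\mu_-$ in probability. In particular,*
$$\frac{\mathrm{BOX}-\mathrm{SEQB}}{\mathrm{OPT}-\mathrm{SEQB}}\longrightarrow0\quad\text{in probability.}$$

For the uniform distribution on $[0,1]$ we have $\mu_-=1/6$ and $\mu=1/4$.

Let us indicate what the proof has to achieve. A point of value near $\mu_-n^2$ arises by assigning pairs $\{i,k\}$ to pairs $\{j,l\}$ with $A_{ik}\approx B_{jl}$. Large boxes, however, require a certain biquadratic form to be nonnegative. To ensure this we will also match entries of matrix products such as $A^2$ and $B^2$. Keeping $y\ge0$ then brings in entrywise products of these matrices, which have to be multiplied in turn. This alternation leads to series-parallel graphs. Its outcome is the following statement.

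**Proposition 2.** *For every $\varepsilon\in(0,\frac14)$ there is a constant $C>0$ such that whp there are real numbers $K(ik,jl)$, for $i\ne k$ and $j\ne l$, with the properties below. Here*
$$Q(u,v)=\frac1{n(n-1)}\sum_{i\ne k}\sum_{j\ne l}K(ik,jl)\,u_iu_kv_jv_l .$$

- **(K1)** *$K(ik,jl)=K(ki,jl)=K(ik,lj)$, and the sum of $K$ over any one of its four indices is zero.*
- **(K2)** *$-1-\varepsilon\le K\le C$.*
- **(K3)** *$Q(u,v)\ge-(1+\varepsilon)|Pu|^2|Pv|^2/(n-1)$ for all $u,v\in\mathbb R^n$.*
- **(K4)** *$Q(u,v)=o(1)$ uniformly over all $u,v\in\mathbb Z^n$ with $|Pu|^2|Pv|^2\le n/\varepsilon$ and $\max\{|Pu|^2,|Pv|^2\}\ge n^{1/3}$.*
- **(K5)** *$n^{-4}\sum_{i\ne k}\sum_{j\ne l}f_{ik}d_{jl}\,(1+K(ik,jl))\le\mu_-+\varepsilon$.*

For $u\in\mathbb Z^n$, let $u^\circ$ arise by subtracting from each entry an integer nearest to the mean of $u$. Then $|u^\circ_i|\le 2|(Pu)_i|$, and so
$$|Pu|^2\le|u^\circ|^2\le4|Pu|^2. \tag{2}$$

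*Proof of Theorem 1, assuming Proposition 2.* Put $\theta=1-2\varepsilon$ and
$$x_{ij}=\frac1n,\qquad y_{[i,j,k,l]}=\frac{1+\theta K(ik,jl)}{n(n-1)} .$$
As $\theta(1+\varepsilon)\le1-\varepsilon$, this point lies in $\mathcal{EQP}_n$ by (K1) and (K2). By (K5), its value is at most $(\mu_-+O(\varepsilon))n^2$. In view of Proposition 1 and $\mathrm{SEQB}\le\mathrm{BOX}$, it remains to verify the weighted box inequalities for large $n$.

Let $t=\sum_iu_iv_{\pi(i)}$ for a uniformly random permutation $\pi$. Then
$$s_{uv^T,\beta}(x,y)=s_0+\theta Q(u,v),\qquad s_0=\mathbb E_\pi(t-\beta)(t-\beta+1)\ge0 .$$
Adding an integer to all entries of $u$ or of $v$ leaves $Q$ unchanged. It shifts $t$ by an integer constant, which can be absorbed in $\beta$. Hence we may assume that zero is a most frequent entry of both vectors. Let $p$ and $q$ be the sizes of their supports. By symmetry we assume $p\le q$.

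*Case 1: $p\le1$.* Then $Q(u,v)=0$.

*Case 2: $|Pu|^2|Pv|^2\ge n/\varepsilon$.* We have $s_0\ge\operatorname{Var}t-\frac14$ and $\operatorname{Var}t=|Pu|^2|Pv|^2/(n-1)$. By (K3), the slack is at least $\varepsilon\operatorname{Var}t-\frac14>0$.

*Case 3: $pq\le\eta n$, where $\eta=1/(2+2C)$.* Let $S$ be the support of $uv^T$. We have $\sum_{a\in S}x_a\le1$, and (K2) gives $\sum_{a'\in S}y_{\{a,a'\}}\le x_a$ for each $a\in S$. Choose a random subset of $S$ as follows. It is the edge $\{a,a'\}$ with probability $y_{\{a,a'\}}$, the singleton $\{a\}$ with probability $x_a-\sum_{a'\in S}y_{\{a,a'\}}$, and empty otherwise. If $t'$ is the sum of the entries of $uv^T$ over this subset, the slack equals $\mathbb E(t'-\beta)(t'-\beta+1)\ge0$.

*Case 4: none of the above.* By (2), $p\le4|Pu|^2$ and $q\le4|Pv|^2$. Hence $p=O(\sqrt n)$ and $4|Pv|^2\ge q\ge\sqrt{\eta n}$. So $Q(u,v)=o(1)$ by (K4), and it suffices to bound $s_0$ from below by a positive constant.

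Let $r=\lceil p/16\rceil$, so that $2r\le p$ and $4r\le q/2$. Choose $2r$ disjoint pairs of rows, each with exactly one row in the support of $u$, and divide them into two groups of $r$ pairs. Call a pair *good* if $\pi$ maps it to two columns on which $v$ differs.

Expose the images pair by pair. For every column there are at least $q$ columns with another value of $v$, and at most $q/2$ of them have been used. So each pair is good with conditional probability at least $q/(2n)$. Thus both groups contain a good pair with probability at least $(1-e^{-\eta/32})^2$.

On this event, take the first good pair of each group and condition on $\pi$ up to swaps within these two pairs. Each swap changes $t$ by a nonzero integer, and the two changes add. The four equally likely values of $t$ therefore span an interval of length at least two, and one of them lies outside $\{\beta-1,\beta\}$. Hence $s_0\ge\frac12(1-e^{-\eta/32})^2$. ∎

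## 4. Series-Parallel Matrices

**Networks.** A *network* is a multigraph with an ordered pair of terminals that arises from single edges by series and parallel compositions. Networks are taken up to isomorphisms preserving each terminal. For a network $\alpha$, let $|\alpha|$ be its number of edges and $r(\alpha)$ its number of inner vertices. Let $\operatorname{aut}(\alpha)$ be the number of automorphisms, as permutations of the vertices, that fix both terminals. Exchanging the terminals gives the network $\bar\alpha$.

A *block* is a network that is not a series composition. It stays connected when any vertex is deleted. Each network is uniquely a series composition $b_1\cdots b_\ell$ of blocks. We treat it as a word of *length* $\ell$, and note that $\operatorname{aut}(\alpha)=\prod_j\operatorname{aut}(b_j)$.

A *strand* is a network that is not a parallel composition. Unless it is a single edge, its inner vertices induce a connected graph and meet all its edges. Each network is uniquely a parallel composition of strands $\sigma$, with multiplicities $m_\sigma(\alpha)$. We have $\operatorname{aut}(\alpha)=\prod m_\sigma!\operatorname{aut}(\sigma)^{m_\sigma}$, where the product omits the single edge.

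Fix a constant $D$ and put $J=\lceil(\log n)^{2/3}\rceil$. Let $\Sigma$ be the set of strands with at most $D$ edges. Let $\mathcal N$ consist of all parallel compositions of between $1$ and $J$ strands from $\Sigma$, with repetitions allowed. Then $|\mathcal N|=(\log n)^{O(1)}$, and each member has length at most $D$ and at most $DJ$ edges. For large $n$, the set $\mathcal N$ contains all networks with at most $D$ edges, and all its other members are blocks.

All estimates below are uniform over $\mathcal N$. They rest on the fact that $(\log n)^{O(J)}=n^{o(1)}$.

**The Matrices.** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, which satisfy
$$z\,h_m(z)=\sqrt{m+1}\,h_{m+1}(z)+\sqrt m\,h_{m-1}(z). \tag{3}$$
For a loopless multigraph $G$ on $[n]$ with edge multiplicities $G_{ik}$, let $V(G)$ be its set of non-isolated vertices, and put $\chi_G=\prod_{i<k}h_{G_{ik}}(A_{ik})$. The $\chi_G$ form an orthonormal basis of the space $\mathcal L$ of polynomials in $A$, with the $L^2$ inner product.

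The matrix $\Phi_\alpha$ has zero diagonal and off-diagonal entries
$$\Phi_\alpha(i,k)=\bigl(n^{r(\alpha)}\operatorname{aut}(\alpha)\bigr)^{-1/2}\sum_\iota\chi_{\iota\alpha}.$$
Here $\iota$ runs over the injections of the vertices of $\alpha$ into $[n]$ that send the first terminal to $i$ and the second to $k$. Each entry has $L^2$ norm at most one. We write
$$\xi_{ik}=(\Phi_\sigma(i,k))_{\sigma\in\Sigma}\in\mathbb R^\Sigma,\qquad h_\alpha(\xi)=\prod_{\sigma\in\Sigma}h_{m_\sigma(\alpha)}(\xi_\sigma).$$
The coordinate of $\xi_{ik}$ that belongs to the single edge is $A_{ik}$.

**Two Kinds of Estimates.** We write $Z\prec a_n$ if $\|Z\|_{L^p}\le a_nn^{o(1)}$ for every fixed $p$. This relation is compatible with products and with maxima over polynomially many variables. It implies $|Z|\le a_nn^\kappa$ whp for each fixed $\kappa>0$. For polynomials of degree $O(J)$ it suffices to check $p=2$, by the hypercontractive inequality $\|Z\|_{L^p}\le(p-1)^{\deg Z/2}\|Z\|_{L^2}$ for $p\ge2$ [12].

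For operators on $\mathcal L$ or $\mathbb R^n\otimes\mathcal L$, norms are always taken on the polynomials of degree at most $(\log n)^c$, for an arbitrary fixed $c$. We write $S\simeq S'$ if $S-S'$ has norm at most $n^{-1/2+o(1)}$ for every such $c$. All our operators change degrees by $O(J)$. So $\simeq$ is preserved by taking adjoints and by multiplying with operators of norm $n^{o(1)}$.

We use *Schur's test*: a matrix whose absolute column sums are at most $a$ and whose absolute row sums are at most $a'$ has norm at most $\sqrt{aa'}$.

We also use the following consequences of (3). Let $H$ have at most $DJ$ edges, and let $G$ and $G'$ have polylogarithmically many. Then $\langle\chi_H\chi_G,\chi_{G'}\rangle$ is at most $n^{o(1)}$ in absolute value. It vanishes unless $H_{ik},G_{ik},G'_{ik}$ satisfy the triangle inequalities for all $i,k$. In that case every edge of $H$ occurs in $G$ or $G'$. Moreover, $H$ together with either of $G,G'$ leaves only $n^{o(1)}$ possibilities for the other.

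The first lemma treats parallel compositions.

**Lemma 1.** *(a) Whp $|\xi_{ik}|=O(\sqrt{\log n})$ for all $i\ne k$.*

*(b) For $\alpha\in\mathcal N$ and $i\ne k$ we have $\Phi_\alpha(i,k)-h_\alpha(\xi_{ik})\prec n^{-1/2}$.*

*Proof.* Fix $i,k$ and $\sigma\in\Sigma$, and suppress the arguments $(i,k)$. If $\sigma$ is the single edge, put $\Lambda_\sigma\chi_G=\sqrt{G_{ik}+1}\,\chi_{G+ik}$. Otherwise put
$$\Lambda_\sigma\chi_G=\bigl(n^{r(\sigma)}\operatorname{aut}(\sigma)\bigr)^{-1/2}\sum_\iota\chi_{G+\iota\sigma},$$
where $\iota$ sends the terminals to $i,k$ and all inner vertices outside $V(G)$. We claim that, as a multiplication operator,
$$\Phi_\sigma\simeq\Lambda_\sigma+\Lambda_\sigma^*. \tag{4}$$

For the single edge this is (3). Otherwise, the matrix of the multiplication operator is a sum of terms indexed by triples $(G,\iota,G')$ with $\langle\chi_{\iota\sigma}\chi_G,\chi_{G'}\rangle\ne0$. Call an inner vertex of $\iota\sigma$ *new* if it is not in $V(G)$, *old* if it is not in $V(G')$, and *shared* if it is in both. No vertex is both new and old, and no edge of $\iota\sigma$ joins a new vertex to an old one.

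Group the terms by the numbers $r_+,r_-,r_0$ of new, old and shared vertices. Within a group there are at most $n^{r_++o(1)}$ terms for each $G$, and at most $n^{r_-+o(1)}$ for each $G'$. By Schur's test the group has norm at most
$$n^{(r_++r_--r(\sigma))/2+o(1)}=n^{-r_0/2+o(1)}.$$
If $r_0=0$, connectivity forces the inner vertices to be all new or all old. These two groups are $\Lambda_\sigma$ and $\Lambda_\sigma^*$, which proves (4).

On polynomials of degree at most $m$, the operator $\Lambda_\sigma$ has norm $O(\sqrt{m+1})$. This is clear for the single edge. Otherwise the new vertices form a component of $G'-\{i,k\}$, so each $G'$ occurs in only $O(m+1)$ terms, and Schur's test applies. With $p=\lceil\log n\rceil$ we obtain $\|\Phi_\sigma^p\|_{L^2}\le(O(\sqrt p))^p$. Markov's inequality and a union bound give (a).

For (b), let $m=m_\sigma(\alpha)$. Write $\alpha\pm\sigma$ for adding or removing a parallel copy of $\sigma$, and put $\Phi=1$ for the empty parallel composition. The formula for $\operatorname{aut}(\alpha)$ gives
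$$\Lambda_\sigma\Phi_\alpha=\sqrt{m+1}\,\Phi_{\alpha+\sigma},\qquad\Lambda_\sigma^*\Phi_\alpha=\bigl(1-O(J/n)\bigr)\sqrt m\,\Phi_{\alpha-\sigma}.$$
Indeed, $\Lambda^*_\sigma$ removes one of the $m$ copies of $\sigma$, whose inner vertices had $(1-O(J/n))n^{r(\sigma)}$ possible positions.

By (4), the $\Phi_\alpha$ thus satisfy the recurrence (3) in each coordinate, up to errors of norm $n^{-1/2+o(1)}$. The recurrence is used at most $J$ times, and each step amplifies earlier errors by $O(\sqrt J)$. Since $J^{O(J)}=n^{o(1)}$, (b) follows. ∎

We turn to series compositions. Matrices with entries in $\mathcal L$ act on $\mathbb R^n\otimes\mathcal L$, which has the orthonormal basis $(k,G):=e_k\otimes\chi_G$. For a block $b$ define
$$C_b(k,G)=\bigl(n^{r(b)+1}\operatorname{aut}(b)\bigr)^{-1/2}\sum_\iota\,(i,\,G+\iota b).$$
Here the injection $\iota$ sends the second terminal to $k$ and all other vertices outside $V(G)$, and $i$ is the image of the first terminal. Put
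$$L_b=PC_bP,\qquad X_b=n^{-1/2}P\Phi_bP .$$
Note that $X_b^T=X_{\bar b}$.

**Lemma 2.** *For blocks $b,b'\in\mathcal N$ we have $\|C_b\|\le n^{o(1)}$, $PC_b\simeq C_b$, and*
$$X_b\simeq L_b+L_{\bar b}^*,\qquad L_b^*L_{b'}\simeq\delta_{bb'}P. \tag{5}$$

*Proof.* Consider a term of $n^{-1/2}\Phi_b$ that leads from $(k,G)$ to $(i,G')$ through a copy $\iota b$. This time classify all $r(b)+2$ vertices of $\iota b$ as new, old or shared, with respect to the sets $V(G)\cup\{k\}$ and $V(G')\cup\{i\}$. The count in the proof of Lemma 1 shows that a group with $r_0$ shared vertices has norm at most $n^{(1-r_0)/2+o(1)}$.

The vertex $k$ is not new, the vertex $i$ is not old, and $b$ is connected. Hence $r_0\ge1$. If $r_0=1$, deleting the shared vertex leaves a connected graph, whose vertices are all new or all old. In the first case the shared vertex is $k$, and we obtain $C_b$. In the second case it is $i$, and we obtain $C_{\bar b}^*$. This proves the first relation in (5) and the bound on $\|C_b\|$.

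The same count bounds the norm of $\mathbf 1^TC_b$ by $n^{o(1)}$, since $G+\iota b$ leaves only $n^{o(1)}$ choices for $i$. Therefore $(I-P)C_b\simeq0$.

Finally, suppose that $C_b(k,G)$ and $C_{b'}(k',G')$ contain a common term $(i,G+\iota b)=(i,G'+\iota'b')$. In this multigraph, $\iota b$ is the unique maximal connected subgraph without a cut vertex that contains $i$. The same is true of $\iota'b'$. Thus $\iota b=\iota'b'$ and $G=G'$.

If $k=k'$, it follows that $b=b'$, and the inner product is $1-O(n^{-1+o(1)})$. If $k\ne k'$, then both lie outside $V(G)$. The inner product is then a number $\rho_G$ independent of $k$ and $k'$. It satisfies $0\le\rho_G\le n^{-1+o(1)}$, because one more vertex of $\iota b$ is prescribed.

So $C_b^*C_{b'}$ acts on $\mathbb R^n\otimes\chi_G$ as $\delta_{bb'}I+\rho_Ggg^T$ plus a diagonal matrix of norm at most $n^{-1+o(1)}$, where $g$ is the characteristic vector of $[n]\setminus V(G)$. Since $|Pg|^2\le|V(G)|$, we get $PC_b^*C_{b'}P\simeq\delta_{bb'}P$. Together with $PC_{b'}\simeq C_{b'}$ this proves the second relation in (5). ∎

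Define the *Wick words* $w_\alpha$ in noncommuting variables $\zeta_b$, one for each block, by $w_\emptyset=1$ and
$$w_{b\alpha}=\begin{cases}\zeta_bw_\alpha-w_{\alpha'}&\text{if }\alpha=\bar b\alpha',\\ \zeta_bw_\alpha&\text{otherwise.}\end{cases}$$
Let $W_\alpha$ be the matrix obtained by substituting $X_b$ for $\zeta_b$ and $P$ for $1$. It has zero row and column sums.

**Lemma 3.** *(a) For $\alpha\in\mathcal N$ and $i\ne k$,*
$$\sqrt n\,W_\alpha(i,k)-\Phi_\alpha(i,k)\prec n^{-1/2},\qquad W_\alpha(i,i)\prec n^{-1/2},\qquad\|W_\alpha\|\prec1.$$

*(b) Whp, for all unit vectors $u$ and all $\ell\le D$,*
$$\sum_{\alpha\in\mathcal N\text{ of length }\ell}(u^TW_\alpha u)^2\le16(\ell+1)^2 .$$

*Proof.* Put $L_{b_1\cdots b_\ell}=L_{b_1}\cdots L_{b_\ell}$ and $L_\emptyset=P$. Induction on the length, using (5), gives
$$W_\alpha\simeq\sum_{\alpha=\alpha_1\alpha_2}L_{\alpha_1}L^*_{\bar\alpha_2}. \tag{6}$$
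Apply this to $(k,\emptyset)$, which every $L_b^*$ annihilates. By Lemma 2 and $|Pe_k-e_k|=n^{-1/2}$, the result is within $n^{-1/2+o(1)}$ of $C_{b_1}\cdots C_{b_\ell}(k,\emptyset)$. The latter vector is exactly the $k$-th column of $n^{-1/2}\Phi_\alpha$. All off-diagonal entries of the difference have the same distribution, so the first two claims of (a) follow.

Now let $Z=\sum c_\alpha W_\alpha$, summed over the members of $\mathcal N$ of length $\ell$, with $|c|=1$. Consider a row $(L_{\alpha_1})_{\alpha_1}$ of operators, indexed by polylogarithmically many words of equal length. By (5) it has norm at most $1+o(1)$.

Insert (6) into $Z$ and fix the length of $\alpha_1$. The resulting sum is the product of such a row, the scalar matrix $(c_{\alpha_1\alpha_2})$ of norm at most one, and the adjoint of such a row. Hence $Z$ and $Z^T$ have norm at most $\ell+1+o(1)$ as operators on $\mathbb R^n\otimes\mathcal L$. For polylogarithmic $p$ it follows that
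$$\mathbb E\operatorname{tr}(Z^TZ)^{2p}=\sum_k\bigl\|(Z^TZ)^p(k,\emptyset)\bigr\|^2\le n\,(\ell+1+o(1))^{4p}. \tag{7}$$
This gives $\|W_\alpha\|\prec1$.

By (7), the random matrix $Z$ has norm above $2(\ell+1)$ with probability at most $n\,15^{-p}$. Take $p=|\mathcal N|+\lceil\log n\rceil$ and a $\frac12$-net of at most $5^{|\mathcal N|}$ unit vectors $c$. Whp the bound $2(\ell+1)$ holds on the net, and then $\|Z\|\le4(\ell+1)$ for all unit vectors $c$. Choosing $c_\alpha$ proportional to $u^TW_\alpha u$ proves (b). ∎

The next lemma handles boxes of size about $\sqrt n\times\sqrt n$, for which norm bounds do not suffice.

**Lemma 4.** *(a) The empirical distribution of the vectors $\xi_{ik}$, $i\ne k$, converges weakly in probability to $\gamma$.*

*(b) Let $g:\mathbb R^\Sigma\to\mathbb R$ be bounded and Lipschitz with $\int g\,d\gamma=0$. Then*
$$\sum_{i\ne k}u_iu_k\,g(\xi_{ik})=o(|u|^4)$$
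*uniformly over all $u\in\mathbb Z^n$ with $|u|^2\ge n^{1/3}$.*

*Proof.* By Lemmas 1(b) and 3(a) and $\mathbf 1^TW_\alpha\mathbf 1=0$, the average of $h_\alpha(\xi_{ik})$ tends to zero for each fixed nonempty $\alpha$. So all empirical moments converge to those of $\gamma$, which proves (a).

For (b), we define matrices $\Psi_\alpha$ with zero diagonal, for $|\alpha|\le D$, by recursion on $|\alpha|$:

- For the single edge, $\Psi_\alpha=A$.
- For a parallel composition, $\Psi_\alpha(i,k)=\prod_\sigma h_{m_\sigma(\alpha)}(\Psi_\sigma(i,k))$.
- For a series composition, $\Psi_\alpha$ is the off-diagonal part of $\sqrt n\,w_\alpha$, evaluated at the matrices $n^{-1/2}P\Psi_bP$.

We show by induction that the entries of $\Psi_\alpha-\Phi_\alpha$ are $\prec n^{-1/2}$. By Lemma 3(a), this also gives $\|\Psi_\alpha\|\prec\sqrt n$. The parallel step is Lemma 1(b). In the series step, the arguments of $w_\alpha$ have operator norm $\prec1$ and differ from the $X_b$ by $\prec1$ in Frobenius norm. By telescoping, the value differs from $W_\alpha$ by $\prec1$ in Frobenius norm. The off-diagonal entries of this difference are identically distributed, hence $\prec n^{-1}$. Now Lemma 3(a) completes the step.

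Since $\sum_i|u_i|\le|u|^2$ for integer vectors, we may therefore replace the sum in (b) by
$$F_u(A)=\sum_{i\ne k}u_iu_k\,g\bigl((\Psi_\sigma(i,k))_\sigma\bigr).$$
By (a) and symmetry, $\mathbb EF_u=o(|u|^4)$ uniformly in $u$.

Let $\mathcal G$ be the set of matrices $A$ for which all $\Psi_\alpha$ have entries of absolute value at most $n^\kappa$ and norm at most $n^{1/2+\kappa}$. For fixed $\kappa>0$ we have $A\in\mathcal G$ whp. For two matrices in $\mathcal G$, each step of the recursion enlarges Frobenius distances by a factor $O(n^{D\kappa})$. There are at most $D$ steps. So for small $\kappa$ and large $n$, the function $F_u$ is $n^{1/10}|u|^2$-Lipschitz on $\mathcal G$.

Extend $F_u$ from $\mathcal G$ to all $A$, preserving this Lipschitz constant and the bound $\|g\|_\infty|u|^4$. The extension still has mean $o(|u|^4)$. A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$. For $|u|^2=q$, a deviation of $\delta q^2$ thus has probability at most $2\exp(-\delta^2q^2n^{-1/5}/2)$.

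There are at most $(2n+1)^q$ integer vectors with $|u|^2=q$. For every fixed $\delta>0$, the union bound over these vectors and all $q\ge n^{1/3}$ tends to zero. ∎

## 5. Construction of the Kernel

We mark by a prime the objects constructed from $B$ instead of $A$. The following lemma is the source of (K3).

**Lemma 5.** *Let $0<\lambda<1$ and $\varepsilon>0$. For every sufficiently large constant $D$, whp all unit vectors $u,v\perp\mathbf 1$ satisfy*
$$\sum_{1\le|\alpha|\le D}\lambda^{|\alpha|}(u^TW_\alpha u)(v^TW'_\alpha v)\ge-1-\varepsilon .$$

*Proof.* Let $\mathcal A$ be the real algebra of polynomials in the $\zeta_b$, with the involution given by $\zeta_b^*=\zeta_{\bar b}$. The $w_\alpha$ form a basis of $\mathcal A$. A *state* is a linear functional $\omega$ with $\omega(1)=1$, $\omega(p^*)=\omega(p)$ and $\omega(p^*p)\ge0$. Call it *tame up to $D'$* if
$$\sum_{|\alpha|=m}\omega(w_\alpha)^2\le16(m+1)^3\qquad\text{for all }m\le D',$$
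and *tame* if this holds for all $m$. We first prove that any two tame states satisfy
$$1+\sum_{|\alpha|\ge1}\lambda^{|\alpha|}\omega(w_\alpha)\,\omega'(w_\alpha)\ge0. \tag{8}$$

Take a Hilbert space with an orthonormal basis $(e_\alpha)$ indexed by all words. Put $l_be_\alpha=e_{b\alpha}$, and let $\zeta_b$ act as $l_b+l_{\bar b}^*$. Here the analogues of (5) and (6) hold exactly. Thus $w_\alpha e_\emptyset=e_\alpha$, so the representation is faithful, and $w_\alpha^*=w_{\bar\alpha}$. As in Lemma 3, a combination $\sum c_\alpha w_\alpha$ of words of length $\ell$ has norm at most $(\ell+1)|c|$.

The functional $\tau(p)=\langle pe_\emptyset,e_\emptyset\rangle$ satisfies $\tau(w_{\alpha_1}w_{\alpha_2})=\delta_{\bar\alpha_1,\alpha_2}$. It is therefore a trace on the norm closure of $\mathcal A$.

Define a linear map by $Tw_\alpha=\lambda^{|\alpha|/2}w_\alpha$. It is a free second quantization, and such maps are known to be positive [8]. We use the following explicit form of this fact. Let $\partial_\vartheta$ be the linear map that sends $w_{\vartheta\alpha}$ to $w_\alpha$ and annihilates the Wick words without the prefix $\vartheta$. Let $[\cdot,\cdot]$ be the bilinear map with $[w_{\alpha_1},w_{\alpha_2}]=w_{\bar\alpha_1\alpha_2}$. Applying (6) for $w_{\bar\alpha_1}$ to $e_{\alpha_2}$ shows that
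$$p^*p=\sum_\vartheta[\partial_\vartheta p,\partial_\vartheta p],\qquad\text{and hence}\qquad[p,p]=p^*p-\sum_b(\partial_bp)^*(\partial_bp).$$
Put $q_\vartheta=T\partial_\vartheta p$. Since $T[p,p]=[Tp,Tp]$ and $\partial_bq_\vartheta=\lambda^{|b|/2}q_{\vartheta b}$, we obtain the finite sum of squares
$$T(p^*p)=q_\emptyset^*q_\emptyset+\sum_{\vartheta,b}\bigl(1-\lambda^{|b|}\bigr)\,q_{\vartheta b}^*q_{\vartheta b}. \tag{9}$$

For a tame state $\omega$, the series $\rho=\sum_m\lambda^{m/2}\sum_{|\alpha|=m}\omega(w_\alpha)w_\alpha$ converges in norm. The operator $\rho$ is self-adjoint and satisfies $\tau(\rho p)=\omega(Tp)$. By (9),
$$\langle\rho\,pe_\emptyset,pe_\emptyset\rangle=\tau(\rho\,pp^*)=\omega(T(pp^*))\ge0 .$$
The vectors $pe_\emptyset$ are dense, so $\rho$ is positive semidefinite. The same holds for the operator $\rho'$ obtained from $\omega'$. The left-hand side of (8) equals $\tau(\rho\rho')=\tau(\rho^{1/2}\rho'\rho^{1/2})\ge0$, which proves (8).

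Now let $D$ satisfy $\sum_{m>D}16(m+1)^3\lambda^m<\varepsilon$. By (8) and the Cauchy–Schwarz inequality, tame states satisfy
$$\sum_{1\le|\alpha|\le D}\lambda^{|\alpha|}\omega(w_\alpha)\,\omega'(w_\alpha)>-1-\varepsilon. \tag{10}$$
There is a constant $D'$ such that (10) holds for all states that are tame up to $D'$. Otherwise, counterexamples for $D'=1,2,\dots$ would have a pointwise convergent subsequence, and its limit would be a pair of tame states violating (10).

For unit vectors $u,v\perp\mathbf 1$, the functionals $p\mapsto u^Tp(X)u$ and $p\mapsto v^Tp(X')v$ are states. By Lemma 3(b), applied with $D'$ in place of $D$, whp all of them are tame up to $D'$. ∎

Nonnegativity will come from the *Mehler kernel*
$$M(\xi,\xi')=1+\sum_\alpha\lambda^{|\alpha|}h_\alpha(\xi)h_\alpha(\xi'),$$
where $\alpha$ runs over all nonempty parallel compositions of strands from $\Sigma$. The series converges in $L^2(\gamma\otimes\gamma)$. Its sum is the density, with respect to $\gamma\otimes\gamma$, of two standard Gaussian vectors whose coordinate pairs $(\xi_\sigma,\xi'_\sigma)$ are independent and have correlations $\lambda^{|\sigma|}$ [12]. In particular $M\ge0$, and both marginals of $M$ equal $1$. We need a bounded version of it.

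**Lemma 6.** *For every $\delta>0$ there are finitely many real trigonometric polynomials $g_r$ on $\mathbb R^\Sigma$ with $\int g_r\,d\gamma=0$, and real numbers $a_{rs}$, such that*
$$N(\xi,\xi')=1+\sum_{r,s}a_{rs}\,g_r(\xi)g_s(\xi')$$
*is nonnegative and $\|N-M\|_{L^2}\le\delta$.*

*Proof.* For finitely many functions $t_r\ge0$ with positive integrals and $\sum_rt_r=1$, put
$$N=\sum_{r,s}\frac{\langle M,t_r\otimes t_s\rangle}{\int t_r\,d\gamma\int t_s\,d\gamma}\;t_r\otimes t_s .$$
This function is nonnegative, has both marginals equal to $1$, and depends continuously on the $t_r\in L^2(\gamma)$. If the $t_r$ are the indicator functions of a finite partition, then $N$ is a conditional expectation of $M$. Choose the partition so that $\|N-M\|_{L^2}\le\delta/2$.

Restrict these indicator functions to a large cube, extend them periodically, and convolve them with a Fejér kernel of high order. This yields nonnegative trigonometric polynomials with sum $1$ that are arbitrarily close to the indicator functions in $L^2(\gamma)$. Use them as the $t_r$, and put $g_r=t_r-\int t_r\,d\gamma$. Because its marginals equal $1$, the function $N$ has the stated form. ∎

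*Proof of Proposition 2.* We choose three constants in turn.

1. Choose $\lambda<1$ such that $\mathbb E\,\varphi(Z)\psi(Z')\le\mu_-+\varepsilon/4$ for standard Gaussian variables $Z,Z'$ of correlation $\lambda$.
2. Choose $D$ such that Lemma 5 holds with $\varepsilon/4$, and $64\lambda^D\le\varepsilon/4$.
3. Choose $\delta$ such that both $16(D+1)^3\delta$ and $\|\varphi\|_\infty\|\psi\|_\infty\delta$ are at most $\varepsilon/4$.

Take $N$ from Lemma 6, and let $N_{\alpha\alpha'}=\langle N,h_\alpha\otimes h_{\alpha'}\rangle$.

We first remove the diagonal of $W_\alpha$. The matrix $P\operatorname{diag}(z)P$ has diagonal entries $(1-\frac2n)z_i+n^{-2}\sum_kz_k$ and off-diagonal entries $O(\max_k|z_k|/n)$. By Lemma 3(a), there is a vector $z$ with entries $\prec n^{-1/2}$ such that
$$\hat W_\alpha=W_\alpha-P\operatorname{diag}(z)P$$
has zero diagonal. Its row and column sums are still zero. By Lemmas 1 and 3,
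$$\|\hat W_\alpha-W_\alpha\|\prec n^{-1/2},\qquad\sqrt n\,\hat W_\alpha(i,k)-h_\alpha(\xi_{ik})\prec n^{-1/2}\quad(i\ne k). \tag{11}$$
Define
$$K_0(ik,jl)=n\sum_{\alpha,\alpha'\in\mathcal N}N_{\alpha\alpha'}\,\hat W_\alpha(i,k)\,\hat W'_{\alpha'}(j,l).$$
Let $K$ be the average of $K_0$ over both orders of $i,k$ and both orders of $j,l$. Then (K1) holds. The averaging changes neither $Q$ nor the sum in (K5).

*Proof of (K2).* We claim that, uniformly in all indices,
$$1+K_0(ik,jl)=N(\xi_{ik},\xi'_{jl})+o(1). \tag{12}$$
By (11) and $|\mathcal N|=n^{o(1)}$, this holds if each $g_r$ in $N$ is replaced by its Hermite expansion up to degree $J$. It remains to bound the tails of these expansions.

For a fixed frequency $t\ne0$, the degree $m$ term in the Hermite expansion of $e^{\mathrm i\langle t,\xi\rangle}$ is
$$e^{-|t|^2/2}\,\frac{(\mathrm i|t|)^m}{\sqrt{m!}}\,h_m\bigl(\langle t,\xi\rangle/|t|\bigr).$$
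We have $\sqrt{m!}\,h_m(z)=\mathbb E(z+\mathrm iZ)^m$ for a standard Gaussian $Z$. So the term has absolute value at most $\bigl(e|t|(|\xi|+\sqrt m)/m\bigr)^m$. For large $n$ this is at most $2^{-m}$ whenever $m>J$ and $|\xi|=O(\sqrt{\log n})$. Now (12) follows from Lemma 1(a). Since $N$ is bounded and nonnegative, (12) implies (K2).

*Proof of (K3).* By (K1) and homogeneity, we may assume that $u$ and $v$ are unit vectors orthogonal to $\mathbf 1$. Put $\omega_\alpha=u^TW_\alpha u$ and $\omega'_\alpha=v^TW'_\alpha v$. By (11), uniformly in $u$ and $v$,
$$(n-1)Q(u,v)=\sum_{|\alpha|\le D}\lambda^{|\alpha|}\omega_\alpha\omega'_\alpha+\sum_{|\alpha|>D}\lambda^{|\alpha|}\omega_\alpha\omega'_\alpha+\sum_{\alpha,\alpha'}\bigl(N_{\alpha\alpha'}-\lambda^{|\alpha|}\delta_{\alpha\alpha'}\bigr)\omega_\alpha\omega'_{\alpha'}+o(1),$$
where all indices lie in $\mathcal N$.

The first sum is at least $-1-\varepsilon/4$ by Lemma 5. The second involves only blocks, so Lemma 3(b) with $\ell=1$ bounds its absolute value by $64\lambda^D$. The coefficient matrix of the third has Frobenius norm at most $\delta$, so Lemma 3(b) bounds that sum by $16(D+1)^3\delta$ in absolute value. Hence whp the total is at least $-1-\varepsilon$.

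*Proof of (K4).* Replace $u,v$ by $u^\circ,v^\circ$, which does not change $Q$. By (2), we then have $|u|^2|v|^2\le16n/\varepsilon$ and $\max\{|u|^2,|v|^2\}\ge n^{1/3}$. By (12),
$$n(n-1)Q(u,v)=\sum_{r,s}a_{rs}\Bigl(\sum_{i\ne k}u_iu_kg_r(\xi_{ik})\Bigr)\Bigl(\sum_{j\ne l}v_jv_lg_s(\xi'_{jl})\Bigr)+o(|u|^4|v|^4).$$
The two brackets are $O(|u|^4)$ and $O(|v|^4)$. For at least one of them, Lemma 4(b) improves $O$ to $o$. Thus $Q(u,v)=o(|u|^4|v|^4/n^2)=o(1)$.

*Proof of (K5).* The functions $\varphi$ and $\psi$ are bounded and almost everywhere continuous. By (12) and Lemma 4(a), the left-hand side of (K5) converges to
$$\iint\varphi(\xi_e)\,\psi(\xi'_e)\,N(\xi,\xi')\,d\gamma(\xi)\,d\gamma(\xi'),$$
where $e$ is the single edge. Replacing $N$ by $M$ changes this integral by at most $\varepsilon/4$ and turns it into $\mathbb E\,\varphi(Z)\psi(Z')$. So the limit is at most $\mu_-+\varepsilon/2$.

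This completes the proof of Proposition 2, and hence of Theorem 1. ∎

## 6. The ST-Bound

We now show that Theorem 1 fails if the coefficient matrix $c$ in (1) need not have rank one. Call a function $k\ge0$ on $\mathbb R^2$ *admissible* if it is the density, with respect to $\gamma\otimes\gamma$, of a measure with both marginals $\gamma$, and $\|k-1\|_{L^2}\le8$. Let
$$\mu_{ST}=\min\{\langle\varphi\otimes\psi,k\rangle: k\text{ admissible}\}.$$
The minimum exists by weak compactness.

**Theorem 2.** *In the random model of Section 2 we have $\mathrm{STB}\ge(\mu_{ST}-o(1))n^2$. Consequently:*

*(i) If both distributions are uniform on $[0,1]$, or both are uniform on $\{0,\dots,99\}$, then whp the ST-inequalities close at least a fixed positive part of the gap $\mathrm{OPT}-\mathrm{SEQB}$.*

*(ii) For every $\varepsilon>0$ there are two distributions on finitely many nonnegative integers for which whp they close at least the part $1-\varepsilon$ of this gap.*

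*Proof.* Let $(x,y)\in\mathcal{EQP}_n$ satisfy all ST-inequalities. Let $\nu_y$ be the probability measure that puts mass $y_{[i,j,k,l]}/(n(n-1))$ on $(A_{ik},B_{jl})$ for each ordered quadruple. Its marginals are the empirical distributions of the entries of $A$ and $B$. The objective value is $n(n-1)\int\varphi\otimes\psi\,d\nu_y$.

Fix finitely many real numbers $a_{rs}$, $r,s\ge1$, with $\sum a_{rs}^2=1$. Identify $r$ with the block that consists of $r$ parallel edges. By (5),
$$\sum a_{rs}X_r\otimes X'_s\simeq\sum a_{rs}(L_r+L_r^*)\otimes(L'_s+L_s'^{\,*})$$
on the tensor product of the two spaces. Expanding gives four sums, each of norm at most $1+o(1)$. For $\sum a_{rs}L_r\otimes L'_s$ and its adjoint this is immediate from (5). The mixed sums factor through the matrix $(a_{rs})$, as in the proof of Lemma 3.

The trace estimate (7), with the factor $n^2$ in place of $n$ and $p=\lceil\log^2n\rceil$, now applies. Together with (11) it shows that the random matrix
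$$Z=\sum a_{rs}\hat W_r\otimes\hat W'_s$$
has norm at most $4+o(1)$. This matrix is symmetric, is indexed by the nodes, and vanishes outside the edges.

We use Krivine's rounding [14]. Put $R=Z/\max\{4,\|Z\|\}$. Entrywise powers of $R$ have norm at most one, and $\sinh(\pi/4)<1$. So $I-\sin(\pi R/4)$, with the sine taken entrywise, is positive definite. Let $c\in\{\pm1\}^{n\times n}$ consist of the signs of a centered Gaussian vector with this covariance matrix. Then $\mathbb E\,c_ac_{a'}=-R_{aa'}/2$ for distinct nodes.

Averaging (1) over $c$ and over $\beta\in\{0,1\}$ gives $\sum_{\{a,a'\}}R_{aa'}y_{\{a,a'\}}\le n$. By (11), it follows that
$$\sum_{r,s}a_{rs}\int h_r\otimes h_s\,d\nu_y\le8+o(1), \tag{13}$$
uniformly over all feasible points.

Every sequence of values of $n$ has a subsequence along which, almost surely, the empirical moments of $A$ and $B$ converge and (13) holds for a countable dense set of coefficient vectors. Along it the measures $\nu_y$ are tight and have bounded moments of all orders. Every limit $\nu$ has marginals $\gamma$ and satisfies
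$$\sum_{r,s\ge1}\Bigl(\int h_r\otimes h_s\,d\nu\Bigr)^2\le64 .$$
Hence $\nu$ has the same moments as a signed measure with a density $k$ satisfying $\|k-1\|_{L^2}\le8$. Both have entire Laplace transforms, so they coincide, and $k$ is admissible. Since $\varphi\otimes\psi$ is bounded and $\nu$-almost everywhere continuous, the first claim follows.

In (i), the sum $\varphi+\psi$ equals a constant $c_0$ almost everywhere. Hence every coupling of a flow $f$ and a distance $d$ satisfies $\mathbb Efd-\mu_-=\frac12\mathbb E(f+d-c_0)^2$. Under independence, the event $f+d=c_0$ has probability at most $0.01$. Under an admissible density it has probability at most $0.01+8\sqrt{0.01}<1$. Therefore $\mu_{ST}>\mu_-$, and Theorem 1 gives (i).

For (ii), let $f=2^r$ with probability $4^{-r}$ for $r=1,\dots,m$, and $f=0$ otherwise. Let $d=2^m-g$, where $g$ has the same distribution as $f$. Then $\mathbb Ef^2=m$ and $\mathbb Ef<1$, so $\mu-\mu_-\ge m-1$.

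Under an admissible density, which has $L^2$ norm less than $9$, we bound $\mathbb Efg$ in two parts. Where $f$ and $g$ are within a factor $m$ of each other, the Cauchy–Schwarz inequality gives a contribution of at most $9\sqrt{m(2\log_2m+1)}$. Elsewhere $fg\le(f^2+g^2)/m$, which contributes at most $2$. Hence $\mu-\mu_{ST}=O(\sqrt{m\log m})$, and (ii) follows by choosing $m$ large. ∎

## 7. Conclusion

On large random instances with fixed bounded distributions, box inequalities cannot close any fixed positive part of the gap. This holds regardless of the separation routine, the range of $\beta$, the mixture of 1-box, 2-box and 4-box inequalities, and the integer weights on rows and columns. Theorem 2 shows that inequalities of the same form (1) with coefficient matrices of higher rank can do so, although the instances themselves are symmetric.

These results are asymptotic. They do not conflict with the success of box inequalities on small or structured instances, and the compactness argument in Lemma 5 gives no rate of convergence. It remains open to find this rate, and to determine the exact part of the gap that the ST-inequalities close for uniform data.

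## References

1. W. P. Adams and T. A. Johnson, *Improved linear programming-based lower bounds for the quadratic assignment problem*, Quadratic Assignment and Related Problems, DIMACS Series 16, 1994, pp. 43–75.
2. K. Ahn, D. Medarametla, and A. Potechin, *Graph matrices: Norm bounds and applications*, arXiv:1604.03423.
3. P. Aurora and S. K. Mehta, *New facets of the QAP-polytope*, arXiv:1409.0667.
4. P. Aurora and H. R. Tiwary, *On the complexity of some facet-defining inequalities of the QAP-polytope*, arXiv:2010.06401.
5. A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, *Matrix concentration and equivalent operators on Fock spaces*, arXiv:2610.01982.
6. B. Barak, S. Hopkins, J. Kelner, P. K. Kothari, A. Moitra, and A. Potechin, *A nearly tight sum-of-squares lower bound for the planted clique problem*, SIAM J. Comput. **48** (2019), 687–735.
7. M. Bożejko, *Ultracontractivity and strong Sobolev inequality for q-Ornstein–Uhlenbeck semigroup (−1 < q < 1)*, Infin. Dimens. Anal. Quantum Probab. Relat. Top. **2** (1999), 203–220.
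8. M. Bożejko, B. Kümmerer, and R. Speicher, *q-Gaussian processes: Non-commutative and classical aspects*, Comm. Math. Phys. **185** (1997), 129–154.
9. R. E. Burkard and U. Fincke, *The asymptotic probabilistic behaviour of quadratic sum assignment problems*, Z. Oper. Res. **27** (1983), 73–81.
10. M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, *On linear programs with random costs*, Math. Program. **35** (1986), 3–16.
11. U. Haagerup, *An example of a non nuclear C\*-algebra, which has the metric approximation property*, Invent. Math. **50** (1979), 279–293.
12. S. Janson, *Gaussian Hilbert spaces*, Cambridge University Press, 1997.
13. M. Jünger and V. Kaibel, *Box-inequalities for quadratic assignment polytopes*, Math. Program. **91** (2001), 175–197.
14. J.-L. Krivine, *Constantes de Grothendieck et fonctions de type positif sur les sphères*, Adv. Math. **31** (1979), 16–30.
15. K. Makarychev, R. Manokaran, and M. Sviridenko, *Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm*, arXiv:1403.7721.
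16. A. Potechin and J. Xu, *Sharp Lovász-theta bounds on random graphs*, arXiv:2609.30064.
17. É. Taillard, *Robust taboo search for the quadratic assignment problem*, Parallel Comput. **17** (1991), 443–455.
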